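# Critical Exponents and a Delayed Phase Transition for the Minimum Width in $W^{1,p}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum width that deep leaky-ReLU-like networks need to approximate all maps $[0,1]^n\to\mathbb R^m$ in $W^{1,p}$ was recently shown to depend on $p$. In the range $3n/2<m<2n$, its jumps have been located only for $m=2n-1$. We treat this whole range. For every width $\ell\ge m$, with at most one exception for each $(n,m)$, we prove that universality holds for $p<\lfloor (m+s)/2\rfloor$ and fails for $p>\lfloor (m+s)/2\rfloor$. Here $s$, possibly infinite, is the dimension of the first obstruction in a section problem on closed $(2n-m)$-manifolds. The formula shows that the known dependence on the parity of $n$ is the first case of a periodicity modulo powers of two. It also reveals a new kind of transition. In the known diagram, each critical exponent is $\lfloor \ell/2\rfloor$ or infinite. We show that if $n\equiv3\pmod 8$, $n\ge19$ and $m=2n-6$, then width $2n-1$ is universal for $p<n$ and not for $p>n$. This transition comes one unit late, because the obstruction is the stable Hopf map rather than a cohomological Euler class.

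## 1 Introduction

Sobolev training and physics-informed learning measure errors in derivatives as well as in values (Czarnecki et al., 2017; Raissi et al., 2019). This raises the question of how wide a deep network must be to approximate every map from $[0,1]^n$ to $\mathbb R^m$ in a Sobolev norm.

For the $L^p$ norm and leaky-ReLU networks, the answer is $\max\{n,m,2\}$ (Cai, 2023). For stronger norms the problem is topological. Hwang (2025a;b) related the $L^\infty$ and $W^{1,\infty}$ problems to approximation by projections of embeddings. Chu & Weinkove (2026) obtained further sharp $L^\infty$ bounds from immersions of projective spaces.

The work closest to ours is Anonymous (2026), which initiated the study of $W^{1,p}$ with finite $p$. It shows that width $m$ suffices if $m>3n/2$ and $p\le m-n$, and that it does not suffice if $3n/2<m<2n$ and $p>\lfloor m/2\rfloor$. It also solves the case $m=2n-1$, $n\ge3$, where the minimum width jumps at $p=n-1$ and, for odd $n$, again at $p=n$.

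Universality becomes harder as $p$ grows. Each width $\ell$ therefore has a *critical exponent* $p^*(\ell)$, the supremum of the exponents for which it is universal. For $m=2n-1$, every critical exponent equals $\lfloor\ell/2\rfloor$ or $\infty$. We ask what determines $p^*(\ell)$ in general, and whether other values occur.

Table 1: Critical exponents for leaky-ReLU-like networks when $3n/2<m<2n$. Here $d=2n-m$, and $s_r$ is given in Definition 2.2.

| Reference | Dimensions | Width $\ell$ | $p^*(\ell)$ |
|---|---|---|---|
| Anonymous (2026) | all | $m$ | between $m-n$ and $\lfloor m/2\rfloor$ |
| Anonymous (2026) | $m=2n-1$ | $2n$ | $n$ if $n$ is odd, otherwise $\infty$ |
| **Theorem 3.1** | all | $m+r$, $r\ne\lfloor d/2\rfloor+1$ | $\lfloor(m+s_r)/2\rfloor$ |
| **Theorem 3.3** | $m=2n-6$, $n\equiv3\pmod8$ | $2n-1$ | $n=\lfloor\ell/2\rfloor+1$ |
| **Corollary 3.4** | $m=2n-2$ | $2n$ | $n$ if $n\equiv3\pmod4$, otherwise $\infty$ |

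### 1.1 Summary of results

The unordered pairs of inputs that a generic target identifies form a manifold $\Delta$ of dimension $d=2n-m$. A network of width $m+r$ has $r$ spare coordinates with which to tell the two inputs of a pair apart. Let $s_r$ be the smallest $s$ such that, for some $\Delta$, this cannot be done over the $s$-skeleton.

**Theorem 3.1 (Informal).** If $3n/2<m<2n$, then $p^*(m+r)=\lfloor(m+s_r)/2\rfloor$ for every $r\ge0$, except possibly $r=\lfloor d/2\rfloor+1$.

Each unit of $p$ thus exposes two more dimensions of $\Delta$. A nonzero Euler class gives $s_r=r$, and hence the exponent $\lfloor\ell/2\rfloor$. In some dimensions, however, the Euler class vanishes for every $\Delta$ while a later obstruction survives.

**Theorem 3.3 (Informal).** If $n\equiv3\pmod8$, $n\ge19$ and $m=2n-6$, then the minimum width is $2n-1$ for $n-1<p<n$ and $2n$ for $p>n$.

We do not decide whether a width is universal exactly at its critical exponent.

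**Earlier ideas that we use.** That $W^{1,p}$ maps carry topology only on a generic skeleton goes back to White (1988). Our deformations near the dual skeleton are injective versions of tools from Bethuel (1991) and Bousquet et al. (2015). Half the ambient dimension also appears as the threshold for the sign of the Jacobian of Sobolev homeomorphisms (Hencl & Malý, 2010; Campbell et al., 2018). The bundle structure of double-point manifolds is classical (Koschorke & Sanderson, 1977), as is its use in lifting immersions to embeddings (Szűcs, 1991). Our lower bound extends the cobordism argument of Anonymous (2026, Lemma A.11) to approximants that need not be uniformly close to the target.

## 2 Problem setup

### 2.1 Notation

Let $I=[0,1]^n$ and $1\le p<\infty$. **Throughout the paper we assume $3n/2<m<2n$.** We put
$$d:=2n-m,\qquad q:=m-n,$$
so that $1\le d<q$ and $n=d+q$. Smooth maps on $I$ are restrictions of smooth maps on a neighborhood of $I$. A *double pair* of $f$ is a pair $(x,y)$ with $x\ne y$ and $f(x)=f(y)$. The sum of $r$ copies of a line bundle $\lambda$ is written $r\lambda$.

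For the cubical grid with vertices $o+\delta\mathbb Z^n$, we call a coordinate $x_i$ *integral* if $x_i\in o_i+\delta\mathbb Z$, and *central* if $x_i\in o_i+\delta(\frac12+\mathbb Z)$. The $k$-skeleton $K$ consists of the points with at least $n-k$ integral coordinates. The dual skeleton $Z$ consists of the points with at least $k+1$ central coordinates, and has dimension $n-k-1$.

### 2.2 Networks and the geometric reduction

A network alternates affine maps with coordinatewise activations from a set $\Sigma$, and its width is the size of its largest hidden layer. We fix a *leaky-ReLU-like* $\Sigma$ in the sense of Anonymous (2026). Its members are non-decreasing $C^1$ functions. For each $\beta>0$ it contains some $\sigma_\beta$ whose derivative tends to $1$ at $+\infty$ and to $\beta$ at $-\infty$, and $\sigma_\beta'\to1$ uniformly as $\beta\to1$.

Width $\ell$ is *$p$-universal* if networks of width at most $\ell$ are dense in $W^{1,p}(I;\mathbb R^m)$. The least such $\ell$ is $w_{\min}(p)$, and $w_{\min}(p)\ge m$. We need only one fact about networks.

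**Proposition 2.1** (Anonymous, 2026, Proposition 2.2 and Eq. (2.6)). *Width $m+r$ is $p$-universal if and only if the first components $g$ of smooth embeddings $(g,h):I\to\mathbb R^m\times\mathbb R^r$ are dense in $W^{1,p}(I;\mathbb R^m)$.*

### 2.3 The obstruction dimension

**Definition 2.2.** An *admissible pair* $(\Delta,\lambda)$ is a nonempty closed smooth $d$-manifold with a real line bundle such that $T\Delta\oplus q\lambda$ is stably trivial. For $r\ge0$, let $s_r$ be the least $s\in\{0,\dots,d\}$ such that, for some admissible pair, $r\lambda$ has no nowhere-zero section over the $s$-skeleton of $\Delta$. If there is no such $s$, put $s_r=\infty$.

By cellular approximation, the choice of cell structure does not matter. General position gives $s_r\ge r$.

## 3 Main results

### 3.1 The critical exponent of each width

**Theorem 3.1.** *Let $r\ge0$ and $p_r:=\lfloor(m+s_r)/2\rfloor\in\mathbb N\cup\{\infty\}$.*

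*(a) Width $m+r$ is $p$-universal for $1\le p<p_r$.*

*(b) If $s_r\le\max\{r,2r-3\}$, then width $m+r$ is not $p$-universal for $p>p_r$.*

*(c) If $r\le d/2$, then $s_r=r$.*

*In particular, $p^*(m+r)=p_r$ whenever $r\ne\lfloor d/2\rfloor+1$.*

The last sentence follows from (a)–(c), because $r\ge\lfloor d/2\rfloor+2$ implies $d\le2r-3$. Parts (a), (b) and (c) are proved in Appendices A, B and C.1. Taking $r=0$ shows that the exponent $m-n$ of Anonymous (2026, Theorem 3.1) can be raised to any $p<\lfloor m/2\rfloor$.

**Corollary 3.2.** *For non-integer $p>1$, let*
$$W(p):=m+\min\{r\ge0:\ s_r\ge2\lceil p\rceil-m\}.$$
*Then $w_{\min}(p)=W(p)$, except possibly when $p>n-1$ and $W(p)=m+\lfloor d/2\rfloor+2$. In that case $w_{\min}(p)\in\{W(p)-1,W(p)\}$.*

*Proof.* For non-integer $p$, the inequality $p<p_r$ is equivalent to $s_r\ge2\lceil p\rceil-m$. Theorem 3.1 therefore decides every width, unless $r=\lfloor d/2\rfloor+1$, $s_r\ge2r-2$ and $p>p_r$. In that case $s_r\ge d-1$, so $p>n-1$. □

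### 3.2 A delayed phase transition

**Theorem 3.3.** *Let $n\equiv3\pmod8$, $n\ge19$ and $m=2n-6$. Then*
$$w_{\min}(p)=\begin{cases}2n-6&\text{if }1\le p<n-3,\\ 2n-4&\text{if }n-3<p<n-2,\\ 2n-2&\text{if }n-2<p<n-1,\\ 2n-1&\text{if }n-1<p<n,\\ 2n&\text{if }p>n.\end{cases}$$
*In particular, $\lfloor\ell/2\rfloor<p^*(\ell)<\infty$ for $\ell=2n-1$.*

The proof is in Appendix C.2. The theorem has two consequences.

- The diagram cannot be recovered from its two ends. The first three rows follow the rule $\max\{m,2\lceil p\rceil\}$, and the last row is $2n$. Both predict $2n$ on $(n-1,n)$, where the true value is $2n-1$.
- The codimension of generic double points does not govern the transitions. For maps into $\mathbb R^{2n-1}$ this codimension is $n-1$, yet width $2n-1$ remains universal for all $p<n$.

### 3.3 From parity to periodicity

Let $\varphi(d)$ be the number of integers $i\in[1,d]$ with $i\equiv0,1,2,4\pmod8$.

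**Corollary 3.4.**

*(a) For fixed $d$ and $r$, the number $p_r-n$ depends only on $n$ modulo $2^{\varphi(d)}$.*

*(b) If $2^{\varphi(d)}$ divides $n+1$, then $w_{\min}(p)=\max\{m,2\lceil p\rceil\}$ for non-integer $p<n$, and $w_{\min}(p)=2n+1$ for $p>n$.*

*(c) If $m=2n-2$ and $n\ge5$, then $w_{\min}(p)$ equals $2n-2$ for $p<n-1$, equals $2n$ for $n-1<p<n$, and equals $2n+\mathbf 1_{n\equiv3\ (\mathrm{mod}\ 4)}$ for $p>n$.*

For $d=1$ the period is two, which is the parity found by Anonymous (2026). The proof is in Appendix C.3.

## 4 Proof sketches

Let $k<p<k+1\le n$. Convergence in $W^{1,p}$ controls a map on a generic $k$-skeleton $K$, and leaves it free near the dual skeleton $Z$. Both bounds are governed by the number
$$c:=\dim(Z\times Z)=2n-2k-2.$$

### 4.1 The upper bound

Suppose the spare coordinates separate all double pairs over the $(d-c-1)$-skeleton of $\Delta$. The remaining double pairs can then be confined to a set of dimension $c$. Shrinking the cube towards a point makes the map an embedding, and during this process the double pairs sweep out a set of dimension $c+1$. Since $2k+c+1<2n$, a generic $K\times K$ avoids that set.

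So the map is isotopic, near $K$, to the restriction of an embedding of the whole cube. We precompose with diffeomorphisms that squeeze a thin neighborhood of the double points onto $K$ and shrink the uncontrolled region towards $Z$. Their cost is small because $p<k+1$.

### 4.2 The lower bound

Every admissible $\Delta$ occurs in the double-point set of some target. An approximating embedding gives a bordism from the zero set of a section of $r\lambda$ to a cycle on the boundary of a tube around $\Delta$. At each pair $(x,y)$ of this cycle, the approximation is inaccurate at $x$ or at $y$. The cycle can therefore be pushed into $(Z\times I)\cup(I\times Z)$.

Inside the tube, either input nearly determines the point of $\Delta$, so each of these two pieces factors through $Z$ up to homotopy. On the boundary of the tube they meet in dimension $c-1$. Hence the cycle can be moved into the $c$-skeleton of $\Delta$, which is dual to the condition used for the upper bound.

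## 5 Conclusion

For $3n/2<m<2n$, we identified the critical exponent of all widths but one with an obstruction dimension, and found a transition caused by a secondary obstruction. Universality at the critical exponents, the remaining width when $p>n-1$, and the range $m\le3n/2$ are not settled here. We also do not know whether the finite values of $p^*(\ell)-\lfloor\ell/2\rfloor$ are bounded.

## A Proof of Theorem 3.1(a)

We use freely that composition with a fixed smooth map preserves $W^{1,p}$ convergence of maps with values in a fixed compact set.

### A.1 Reduction to immersions

The first lemma belongs to the Gromov–Eliashberg theory of removing singularities (see Gromov, 1986). We include a proof by convex integration.

**Lemma A.1.** *Smooth immersions $I\to\mathbb R^m$ are dense in $W^{1,p}(I;\mathbb R^m)$.*

*Proof.* Let $f$ be smooth and $\varepsilon>0$. Injective $m\times n$ matrices form a dense, path-connected set. Approximate $Df$ by a constant injective matrix on each cube of a fine grid, and join these matrices to one fixed injective matrix within thin boundary layers. This gives a smooth field $A=(A_1,\dots,A_n)$ of injective matrices with $\|A-Df\|_{L^p}<\varepsilon$.

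Start with $u=f$ and $i=1$. Suppose that $\partial_1u,\dots,\partial_{i-1}u,A_i,\dots,A_n$ are independent at every point. Let $H(x)$ be the span of these vectors other than $A_i$. Let $a(x)$ be the normalized projection of $A_i$ onto $H(x)^\perp$. Since $m>n$ and $I$ is contractible, there is a smooth unit field $\nu$ orthogonal to $H$ and $a$. Put
$$\varrho=\big(|\partial_iu-A_i|^2+\varepsilon^2\big)^{1/2},\qquad u'=u+\frac{2\varrho}{L}\big(\sin(Lx_i)\,\nu-\sin(2Lx_i)\,a\big).$$
Up to errors $O(1/L)$, the derivatives $\partial_ju$ with $j\ne i$ are unchanged, and $\partial_iu$ is replaced by
$$\gamma=\partial_iu+\varrho\,(2\cos t\;\nu-4\cos2t\;a),\qquad t=Lx_i.$$

For no value of $t$ does $\gamma$ lie in $H(x)$. Indeed, $\langle\gamma,\nu\rangle=0$ forces $|\cos t|<1/2$. Then $\cos2t<-1/2$, and $\langle\gamma,a\rangle>-\varrho+2\varrho>0$. By compactness, $u'$ satisfies the hypothesis for $i+1$ once $L$ is large.

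Earlier steps changed $\partial_iu$ arbitrarily little, so this step costs at most $6\|\varrho\|_{L^p}+O(1/L)=O(\varepsilon)$. After $n$ steps we have an immersion. □

### A.2 Squeezing onto a skeleton

**Lemma A.2.** *Let $k$ be an integer with $p<k+1\le n$, let $D\subset\mathbb R^n$ be a compact null set, and let $\varepsilon>0$. There are a neighborhood $B$ of $D$, a grid subdividing $I$ with $k$-skeleton $K\subset I$, a compact set $X\subset I$, a smooth flow $\phi_t$ of $\mathbb R^n$ preserving $I$, and a map $R$, such that:*

*(i) $R$ is a $W^{1,p}$ limit of smooth diffeomorphisms of $I$, takes values in $X$ almost everywhere, and satisfies $\|R-\mathrm{id}\|_{W^{1,p}}<\varepsilon$;*

*(ii) $X\cap B\subset K$;*

*(iii) $\phi_t(X)\subset X$ for $t\ge0$, and $\phi_t(X)$ lies in any given neighborhood of $K$ for large $t$.*

*Proof.* We construct the maps for the grid $\mathbb Z^n$ and rescale at the end.

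*Step 1: opening holes along $Z$.* Let $\phi_t$ be the flow of the vector field $V$ with components $V_i=-\frac1{2\pi}\sin(2\pi x_i)$. It preserves each grid cube and moves every non-central coordinate towards the nearest integer. The functions $c_i=\cos^2(\pi x_i)$ satisfy $Vc_i=2c_i(1-c_i)$, so $\phi_t$ multiplies $c_i/(1-c_i)$ by $e^{2t}$.

For index sets $J$ of size $k+1$, put $\rho_J=(\sum_{i\in J}c_i)^{1/2}$ and $\rho=\min_J\rho_J$. Then $\rho$ is comparable to the distance from $Z$. Since $p<k+1$, the function $\rho^{-p}$ is locally integrable. For $0<\alpha\le1$ and $\eta\ge0$, define
$$u_\eta=1+\alpha\sum_J(\eta^2+\rho_J^2)^{-1/2},\qquad \psi_\eta(x)=\phi_{\log u_\eta(x)}(x),$$
where $\psi_0$ is defined only off $Z$.

From $V(\rho_J^2)\le2\rho_J^2$ we get $Vu_\eta\ge-(u_\eta-1)$, and hence $1+V\log u_\eta>0$. For $\eta>0$, the map $\psi_\eta$ therefore sends each orbit bijectively onto itself. Its Jacobian is a positive multiple of $1+V\log u_\eta$. So it is a diffeomorphism preserving each grid cube.

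We have $|D\phi_t-\mathrm{Id}|\le C(e^t-1)$ for $t\ge0$. Also $u_\eta-1\le C\alpha/\rho$ and $|\nabla u_\eta|\le C(u_\eta-1)/\rho$. Thus
$$|D\psi_\eta-\mathrm{Id}|\le C(u_\eta-1)+C\,\frac{u_\eta-1}{u_\eta\,\rho}\le\frac{C}{\rho}\min\Big\{1,\frac\alpha\rho\Big\},$$
with $C$ depending only on $n$. By dominated convergence, $\psi_\eta\to\psi_0$ in $W^{1,p}$ on each cube as $\eta\to0$. Likewise, $\omega(\alpha):=\int_{[0,1]^n}|D\psi_0-\mathrm{Id}|^p$ tends to $0$ as $\alpha\to0$.

Let $x\notin Z$. Each $J$ contains an index $i$ with $c_i(x)\ge\rho_J(x)^2/(k+1)$. Since $u_0\ge\alpha/\rho_J$, this index satisfies $c_i/(1-c_i)\ge\alpha^2/(k+1)$ at $\psi_0(x)$. Hence, for some $\beta=\beta(\alpha)\in(0,\frac14)$, the map $\psi_0$ takes values in the closed set
$$Y:=\{x:\ \operatorname{dist}(x_i,\tfrac12+\mathbb Z)<\beta\text{ for at most }k\text{ indices }i\}.$$

*Step 2: squeezing near a set $B$.* Call the closed $\beta/2$-neighborhoods of the half-integers *gaps*. Choose a smooth $1$-periodic function $v$ that vanishes on the gaps and satisfies $1+v'\ge0$. We also require that $t+v(t)$ be the integer nearest to $t$ whenever $\operatorname{dist}(t,\frac12+\mathbb Z)\ge\beta$.

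Choose a smooth $b\ge0$ with $\sum_{j\in\mathbb Z}b(t-j)=1$ and support in $|t|\le\frac12+\frac\beta4$. Let $\mathcal V$ be the set of vertices of the closed cubes that meet $B$. For $0\le\mu\le1$, put
$$\chi(x)=\sum_{z\in\mathcal V}\prod_ib(x_i-z_i),\qquad \theta_\mu(x)=x+\mu\,\chi(x)\big(v(x_1),\dots,v(x_n)\big).$$

Fix the values of the coordinates that lie in gaps, and let each other coordinate range over one interval between consecutive gaps. On the resulting set $\chi$ is constant. For $\mu<1$, the map $\theta_\mu$ acts on this set as a product of increasing bijections. Moreover, $D\theta_\mu$ is triangular with positive diagonal after reordering the coordinates. So $\theta_\mu$ is a diffeomorphism for $\mu<1$. It preserves each grid cube, satisfies $|D\theta_\mu|\le C(\alpha)$, and tends to $\theta_1$ in $C^1$ as $\mu\to1$.

On a cube meeting $B$ we have $\chi=1$, so $\theta_1$ maps the part of $Y$ in that cube into $K$. On any other cube, $\theta_1$ maps $Y$ into $Y$.

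*Step 3: rescaling.* Carry out both steps on the grid $\delta\mathbb Z^n$ with $1/\delta\in\mathbb N$. Put $R=\theta_1\circ\psi_0$, which is the $W^{1,p}$ limit of the diffeomorphisms $\theta_\mu\circ\psi_\eta$. Let $X$ be the union of $K$ and the sets $Y\cap Q$, where $Q\subset I$ ranges over the closed grid cubes disjoint from $B$. Then $R$ takes values in $X$, and (ii) and (iii) hold. Furthermore,
$$|R-\mathrm{id}|\le\sqrt n\,\delta,\qquad \int_I|DR-\mathrm{Id}|^p\le\omega(\alpha)+C(\alpha)\,\big|\{x:\operatorname{dist}(x,B)\le2\sqrt n\,\delta\}\big|.$$
To obtain (i), choose $\alpha$ small, then a compact neighborhood $B$ of $D$ of small measure, and then $\delta$ small. □

### A.3 Removing a thin set of double pairs

**Proposition A.3.** *Let $k$ be an integer with $p<k+1\le n$. Let $F$ be a smooth immersion into $\mathbb R^\ell$ of an open cube containing $I$. Suppose that its double pairs lie in a finite union $\Pi$ of smooth simplices of dimension at most $2n-2k-2$. Suppose also that the points occurring in double pairs lie in a compact null set $D$. Then $F|_I$ is a $W^{1,p}$ limit of smooth embeddings.*

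*Proof.* Apply Lemma A.2. For an affine map $A$ close to the identity, put $G_t(x)=F(tA(x))$ for $0<t\le1$. These are immersions of a neighborhood of $I$. Since $F$ is injective near $0$, there is $t_0>0$ such that $G_{t_0}$ embeds $I$.

For $x\ne y$ and $t>0$, the map $A\mapsto(tA(x),tA(y))$ is a submersion to $\mathbb R^{2n}$. The triples $(x,y,t)$ with $x,y\in K$ form a set of dimension $2k+1$, and
$$(2k+1)+\dim\Pi<2n.$$
By parametric transversality, for almost every $A$ all the maps $G_t$ are injective on $K$. Fix such an $A$, so close to the identity that $A^{-1}(D)\subset B$. Any double pair of $G_1$ in $X$ has both points in $X\cap B\subset K$. Hence $G_1$ is injective on $X$.

A compact family of immersions, each injective on a given compact set, is injective on a common neighborhood of that set. So by (iii) there is $T$ such that $G_t$ is injective on $\phi_T(X)$ for all $t\in[t_0,1]$. Consider the three consecutive paths
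$$G_{t_0}\circ\phi_u\ \ (u:0\to T),\qquad G_t\circ\phi_T\ \ (t:t_0\to1),\qquad G_1\circ\phi_u\ \ (u:T\to0).$$
Every map in them is an immersion near $X$ and is injective on $X$. They therefore give isotopies of embeddings of a compact smooth neighborhood of $X$. The isotopy extension theorem (Hirsch, 1976, Chapter 8) yields a diffeomorphism $\Phi$ of $\mathbb R^\ell$ with $\Phi\circ G_{t_0}=G_1$ on $X$.

The map $E=\Phi\circ G_{t_0}$ embeds $I$. By (i), $E\circ R$ is a $W^{1,p}$ limit of embeddings, and $E\circ R=F\circ A\circ R$ almost everywhere. This map tends to $F$ in $W^{1,p}$ as $\varepsilon\to0$ and $A\to\mathrm{id}$. □

### A.4 Completion of the proof

By Lemma A.1, it suffices to approximate an immersion $f$. With a unit normal field $\nu$, the map $(x,t)\mapsto f(x)+t\nu(x)$ is an immersion near $I\times\{0\}\subset\mathbb R^{n+1}$. Restrict it to the boundary $S$ of a thin smooth convex body whose flat bottom contains a neighborhood of $I$. This extends $f$ to an immersion of the sphere $S$. After a $C^1$-small perturbation, $f$ is self-transverse. Since $3n<2m$, we may also assume that it has no triple points.

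If $f$ has no double pairs, we are done. Otherwise its double pairs form a closed $d$-manifold $M$ with the free involution $\tau(x,y)=(y,x)$. The projection $(x,y)\mapsto x$ embeds $M$ in $S$. Let $\Delta=M/\tau$, and let $\lambda$ be the line bundle of this double cover.

The defining equation $f(x)-f(y)=0$ is odd under $\tau$, and $TS\oplus\mathbb R$ is trivial. Therefore
$$T\Delta\oplus m\lambda\oplus(\mathbb R\oplus\lambda)\cong(n+1)(\mathbb R\oplus\lambda),$$
so $(\Delta,\lambda)$ is admissible.

A smooth section $\sigma$ of $r\lambda$ is the same as an odd smooth map $M\to\mathbb R^r$. Extend this map to $h:S\to\mathbb R^r$. The double pairs of the immersion $F=(f,h)$ are exactly the points of $M$ lying over zeros of $\sigma$. If $s_r=\infty$, we choose $\sigma$ without zeros, and $F$ is an embedding.

Suppose now that $s_r<\infty$. Put $k=\lfloor p\rfloor$ and $s=2k+1-m$. Since $p<p_r$, we have $k+1\le p_r\le n$, and so $s<s_r$. We claim that $\sigma$ can be chosen with zero set in a complex of dimension at most
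$$d-s-1=2n-2k-2.$$

This is trivial if $s<0$. Otherwise, triangulate $\Delta$ smoothly and let $P$ be the dual $(d-s-1)$-skeleton. The set $\Delta\setminus P$ deformation retracts onto the $s$-skeleton, so it carries a smooth nowhere-zero section of $r\lambda$. Multiply this section by a positive smooth function that decays fast enough at $P$, and extend it by zero. This proves the claim.

Since $M$ is a null set in $S$, Proposition A.3 applies to $F$. Proposition 2.1 now gives Theorem 3.1(a). □

## B Proof of Theorem 3.1(b)

### B.1 Zero sets and the stable Euler class

Let $\xi$ be a vector bundle of rank $r$ over a closed $d$-manifold $\Delta$. A *$\xi$-cycle* consists of a closed $(d-r)$-manifold $S$, a map $j:S\to\Delta$, and a stable isomorphism $TS\oplus j^*\xi\cong j^*T\Delta$. Bordisms between $\xi$-cycles carry the same data. The zero set of a transverse section is a $\xi$-cycle, and we write $z(\xi)$ for its bordism class.

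**Lemma B.1.** *Let $0\le s\le d$ and $s\le\max\{r,2r-3\}$. If $z(\xi)$ has a representative that maps into the $(d-s-1)$-skeleton, then $\xi$ has a nowhere-zero section over the $s$-skeleton.*

*Proof.* We use three standard properties of the stable cohomotopy Euler class $\gamma(\xi)$ (Crabb, 1980; Klein & Williams, 2007).

- Poincaré–Atiyah duality (Atiyah, 1961) identifies $\gamma(\xi)$ with $z(\xi)$.
- Its Hurewicz image is the ordinary Euler class with twisted integer coefficients.
- Over a complex of dimension at most $2r-3$, its vanishing implies that a nowhere-zero section exists.

We may use the $s$-skeleton of a triangulation and the $(d-s-1)$-skeleton of the dual decomposition. These are disjoint, so $\gamma(\xi)$ restricts to zero on the former. For $s\le2r-3$, the third property applies. For $s<r$, general position gives a section. For $s=r\ge1$, the ordinary Euler class is the only obstruction, and it vanishes. For $s=r=0$, the hypothesis cannot hold, since the Euler class is $1$. □

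### B.2 What a Sobolev approximation detects

**Proposition B.2.** *Let $1\le k\le n$ be an integer, $p>k$, and $c=2n-2k-2$. Suppose that width $m+r$ is $p$-universal. Then, for every admissible pair, $z(r\lambda)$ has a representative that maps into the $c$-skeleton $\Delta^{(c)}$. For $k=n$ this skeleton is empty.*

*Proof. Step 1: the target.* Let $M\to\Delta$ be the double cover defined by $\lambda$, with involution $\tau$. The manifold $M$ is stably parallelizable, and $n\ge2d+1$. So $M$ embeds in $\operatorname{int}I$, and its normal bundle is trivial because its rank $q$ exceeds $d$. We identify a tubular neighborhood with $M\times\mathbb R^q$.

Likewise, $\Delta$ embeds in $\mathbb R^m$ with normal bundle $q\lambda\oplus\mathbb R^q$. We identify a tubular neighborhood with
$$(M\times\mathbb R^q\times\mathbb R^q)\big/\big((a,z,z')\sim(\tau a,z',z)\big).$$
Let $f:I\to\mathbb R^m$ be smooth with $f(a,z)=[a,z,0]$ for $|z|\le1$. In this region the double pairs are transverse and form the set $\Gamma=\{((a,0),(\tau a,0))\}$.

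Write $\tau$ also for the swap on $I\times I$. Choose small closed $\tau$-invariant tubes $\tilde N_0\subset\operatorname{int}\tilde N$ around $\Gamma$, disjoint from the diagonal. We drop tildes to denote quotients by $\tau$. Let $\pi:N\to\Delta=\Gamma/\tau$ be the tube projection, and write $\lambda$ also for $\pi^*\lambda$. Odd maps $\tilde N\to\mathbb R^j$ are then sections of $j\lambda$.

The derivative of $f(x)-f(y)$ identifies the normal bundle of $\Delta$ in $N$ with $m\lambda$. Hence
$$TN\cong\pi^*T\Delta\oplus m\lambda.\tag{B.1}$$
Fix $\varepsilon>0$ such that $|f(x)-f(y)|\ge3\varepsilon$ on $\tilde N\setminus\tilde N_0$.

*Step 2: a good grid.* Fix $\delta$ so small that every cube of side $\delta$ in $\mathbb R^{2n}$ that meets $\tilde N_0$ lies in $\operatorname{int}\tilde N$. By Proposition 2.1, there is an embedding $e=(g,h):I\to\mathbb R^m\times\mathbb R^r$ with $\|g-f\|_{W^{1,p}}$ as small as we wish.

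Consider the grids $o+\delta\mathbb Z^n$, and sum over their $k$-faces $Q$ contained in $I$. Fubini's theorem gives
$$\int_{[0,\delta]^n}\sum_{Q}\|g-f\|^p_{W^{1,p}(Q)}\,do\le C\,\|g-f\|^p_{W^{1,p}(I)}.$$
Since $p>k$, Morrey's inequality applies on each face, with a constant independent of $o$ and $e$. We can therefore choose $e$ and $o$ so that $|g-f|<\varepsilon$ on all these faces.

Let $K$ and $Z$ be the $k$-skeleton and the dual skeleton of this grid. Let $\tilde N_1$ be the union of the closed cubes of the product grid in $\mathbb R^{2n}$ that meet $\tilde N_0$. Its boundary is a $\tau$-invariant union of $(2n-1)$-faces, and lies in $\tilde N\setminus\tilde N_0$.

Take a transverse section $\sigma$ of $r\lambda$ over $\Delta$. Define sections of $(m+r)\lambda$ over $N$ by
$$E_0=\big(f(x)-f(y),\ \pi^*\sigma\big),\qquad E_1=e(x)-e(y),\qquad E_t=(1-t)E_0+tE_1.$$
The section $E_0$ is transverse with zero set $\sigma^{-1}(0)$, while $E_1$ has no zeros.

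Let $\tilde Y$ be the compact set of points of $\partial\tilde N_1$ at which $E_t$ vanishes for some $t\in[0,1]$. On $\partial\tilde N_1\cap(K\times K)$, the first $m$ components of $E_t$ have norm at least $\varepsilon$. Therefore
$$\tilde Y\cap(K\times K)=\varnothing.\tag{B.2}$$

*Step 3: $\pi|_Y$ is homotopic to a map into $\Delta^{(c)}$.* If $k=n$, then $Y$ is empty, so assume $k<n$. By (B.2) and compactness, there is $\eta>0$ such that for each $(x,y)\in\tilde Y$, one of $x,y$ has at least $k+1$ coordinates at distance at least $\eta$ from the integral values.

Apply to every coordinate the piecewise linear monotone map that fixes the integral values and sends all points at distance at least $\eta$ from them to the nearest central value. The straight-line homotopy to this map is equivariant and preserves each grid face. It moves $\tilde Y$, within $\partial\tilde N_1$, into $Y_1\cup\tau Y_1$, where
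$$Y_1:=\partial\tilde N_1\cap(Z\times\mathbb R^n).$$
A point of $Y_{12}:=Y_1\cap\tau Y_1$ has at least $2k+2$ central coordinates and at least one integral coordinate. Hence
$$\dim Y_{12}\le c-1.$$

The polyhedron $(Y_1\cup\tau Y_1)/\tau$ is the pushout of $Y_1\hookleftarrow Y_{12}\to Y_{12}/\tau$. It is therefore homotopy equivalent to the double mapping cylinder
$$Y_1\ \cup\ \big(Y_{12}\times[0,1]\big)\ \cup\ Y_{12}/\tau.$$
We deform the map that $\pi$ induces on this cylinder into $\Delta^{(c)}$, starting with the two ends.

On $\tilde N$, the map induced by $\pi$ is homotopic to $((a,z),y)\mapsto[a]$, because the two agree on the deformation retract $\Gamma$. On $Y_1$, the latter map factors through a subpolyhedron of $Z$, which has dimension at most $c/2$. So the end $Y_1$ can be deformed into $\Delta^{(c)}$. The end $Y_{12}/\tau$ can be deformed there too, by its dimension.

Extend these homotopies over the cylinder. The part $Y_{12}\times[0,1]$ has dimension at most $c$, so it can then be deformed into $\Delta^{(c)}$ relative to its ends. This proves the claim of Step 3. Since $\Delta$ and $\Delta^{(c)}$ are absolute neighborhood retracts, the same conclusion holds on an open neighborhood $O$ of $Y$ in $N$.

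*Step 4: the bordism.* Choose a compact smooth domain $N_2\subset N$ with $\Delta$ in its interior. Take its boundary so close to $\partial N_1$ that all zeros of the sections $E_t$ on $\partial N_2$ lie in $O$. Perturb the homotopy slightly, keeping its ends fixed, to make it transverse on $N_2\times[0,1]$ and on $\partial N_2\times[0,1]$. Its zero set is a compact manifold $W$ with
$$\partial W=\sigma^{-1}(0)\sqcup S',\qquad S'\subset O\times(0,1).$$

Transversality gives $TW\oplus(m+r)\lambda\cong TN\oplus\mathbb R$. Using (B.1) and cancelling $m\lambda$ stably, we obtain a stable isomorphism $TW\oplus r\lambda\cong\pi^*T\Delta$. On $\sigma^{-1}(0)$ it is the isomorphism defined by $\sigma$. So $S'$ represents $z(r\lambda)$. By Step 3, its map to $\Delta$ is homotopic to a map into $\Delta^{(c)}$. □

### B.3 Completion of the proof

Assume $s_r\le\max\{r,2r-3\}$, and put $k=p_r$. Then $1\le k\le n$ and $2k\ge m+s_r-1$, so
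$$2n-2k-2\le d-s_r-1.$$
Suppose that width $m+r$ is $p$-universal for some $p>k$. By Proposition B.2 and Lemma B.1, the bundle $r\lambda$ then has a nowhere-zero section over the $s_r$-skeleton of every admissible pair. This contradicts the definition of $s_r$. □

## C Computing the obstruction dimension

Write $a=w_1(\lambda)$. For $r\ge1$, the twisted integral Euler class $e(r\lambda)$ is the twisted Bockstein of $a^{r-1}$, and it reduces to $a^r$ modulo two. To see this, note that over $\mathbb{RP}^\infty$ both classes lie in a group of order two and reduce to $a^r$. The class $e(r\lambda)$ is the only obstruction to a nowhere-zero section over the $r$-skeleton.

### C.1 Proof of Theorem 3.1(c)

Let $r\le d/2$, and let $\lambda$ be the tautological bundle over $\mathbb{RP}^r$. Since $d-r+1>r$, there is a bundle $\xi$ of rank $d-r+1$ such that $T\mathbb{RP}^r\oplus\xi\oplus q\lambda$ is stably trivial. The sphere bundle $\Delta=S(\xi)$, with the pullback of $\lambda$, is admissible.

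The rank of $\xi$ exceeds $r$, so $\Delta\to\mathbb{RP}^r$ has a section. Hence $a^r\ne0$ on $\Delta$, and $s_r=r$. □

### C.2 Proof of Theorem 3.3

Here $d=6$ and $q\equiv5\pmod8$. Over a complex of dimension six, $8\lambda$ is stably trivial (Adams, 1962). So a pair is admissible exactly when $T\Delta$ is stably isomorphic to $3\lambda$.

**Lemma C.1.** *Every admissible pair satisfies $a^4=0$. Consequently, $s_5\ge6$ and $s_6=\infty$.*

*Proof.* The total Wu class $v$ satisfies $\mathrm{Sq}\,v=w(T\Delta)=(1+a)^3$. Since $\mathrm{Sq}(a+a^2+a^4)=a$ on a $6$-manifold, we get
$$v=(1+a+a^2+a^4)^3=(1+a^2+a^4)(1+a+a^2+a^4).$$
Thus $v_4=3a^4=a^4$. Wu classes vanish above half the dimension, so $a^4=0$. The classes $e(5\lambda)$ and $e(6\lambda)$ are Bocksteins of $a^4$ and $a^5$, so they vanish as well. □

**Lemma C.2.** *For some admissible pair, $5\lambda$ has no nowhere-zero section.*

*Proof.* For $b\in\mathbb Z$, let $P_b$ be the Thom spectrum of $b\lambda$ over $\mathbb{RP}^\infty$. It has one cell in each dimension at least $b$, and there are cofiber sequences
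$$S^b\to P_b\to P_{b+1}.$$
By the Pontryagin–Thom construction, $\pi_3(P_b)$ is the bordism group of closed $(3-b)$-manifolds with a line bundle $\lambda$ and an identification of the stable normal bundle with $b\lambda$. The map to $\pi_3(P_{b+j})$ takes the zero set of a transverse section of $j\lambda$. Every nonzero element of $\pi_3(P_{-3})$ is represented by an admissible pair. So it suffices to show that
$$\pi_3(P_{-3})\to\pi_3(P_2)$$
is nonzero.

We use $\pi_2^s=\mathbb Z/2$ and $\pi_4^s=\pi_5^s=0$ (Toda, 1962). We also use $\pi_3(P_1)=\pi_3^s(\mathbb{RP}^\infty)=\mathbb Z/8$ (Liulevicius, 1963). Let $g$ generate this last group. The kernel of $\pi_3(P_1)\to\pi_3(P_2)$ is a quotient of $\pi_2^s$, so it has order at most two. Hence $2g$ has nonzero image in $\pi_3(P_2)$. We now lift $2g$ to $P_{-3}$.

Since $P_0=S^0\vee P_1$, we may regard $g$ as an element of $\pi_3(P_0)$. The obstruction to lifting to $P_{-1}$ is the boundary map $\partial:\pi_3(P_0)\to\pi_2(S^{-1})=\pi_3^s$. The $0$-cell of $P_{-1}$ is attached to the $(-1)$-cell with degree $\pm2$, so $\partial$ is multiplication by $\pm2$ on the summand $\pi_3(S^0)$. Choose $y$ in this summand with $\partial y=2\,\partial g$. Then $2g-y$ lifts to $\pi_3(P_{-1})$, and its image in $\pi_3(P_1)$ is still $2g$.

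The obstructions to lifting further, to $P_{-2}$ and then to $P_{-3}$, lie in $\pi_4^s$ and $\pi_5^s$. Both groups vanish. □

The class just constructed maps to zero in $\pi_3(P_3)=\mathbb Z/2$. It is therefore the stable Hopf map on the bottom cell of $P_2$.

*Proof of Theorem 3.3.* The two lemmas give $s_5=6$ and $s_6=\infty$. Theorem 3.1(c) gives $s_r=r$ for $r\le3$.

Next, $s_4\le5$. Otherwise, on the pair of Lemma C.2, the bundle $4\lambda$ would have a section with finitely many zeros. Adjoining a section of $\lambda$ that is nonzero at those points would contradict that lemma. Thus $s_4\in\{4,5\}$.

The hypothesis of Theorem 3.1(b) now holds for every $r\le5$. With $m=2n-6$, we obtain
$$(p_0,\dots,p_6)=(n-3,\ n-3,\ n-2,\ n-2,\ n-1,\ n,\ \infty),$$
which is the stated diagram. □

### C.3 Proof of Corollary 3.4

(a) Every line bundle over a $d$-complex is pulled back from $\mathbb{RP}^d$, where $2^{\varphi(d)}\lambda$ is stably trivial (Adams, 1962). Admissibility therefore depends only on $q=n-d$ modulo $2^{\varphi(d)}$. The same holds for $s_r$, and for $p_r-n=\lfloor(s_r-d)/2\rfloor$.

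(b) Stably, $T\mathbb{RP}^d\oplus q\lambda\cong(n+1)\lambda$, so $\mathbb{RP}^d$ is admissible. Hence $s_r=r$ for $r\le d$, while $s_{d+1}=\infty$. Now apply Theorem 3.1.

(c) Here $s_0=0$, $s_1=1$ and $s_3=\infty$, so $p_0=p_1=n-1$ and $p_3=\infty$. If $n\equiv3\pmod4$, then (b) applies. It remains to show that $s_2=\infty$ for all other $n$.

Suppose that $e(2\lambda)\ne0$ on a connected admissible surface. This is a class of order two in $H^2(\Delta;\mathbb Z)$, so $\Delta$ is non-orientable and $a^2\ne0$. Since $w_1(T\Delta)=qa$, the number $q$ is odd. The second normal Stiefel–Whitney class of a closed surface vanishes, so $\binom q2a^2=0$. Hence $q\equiv1\pmod4$, that is, $n\equiv3\pmod4$. □
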